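# Identity, log, logit, probit... On which link scales can independent causes make an effect homogeneous?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalizing a trial, or omitting an interaction from a regression, presumes that a causal measure takes the same value in two settings. Simple mechanisms justify this for the risk difference, the risk ratio and the survival ratio. We prove a converse. The outcome is binary and is an arbitrary function of independent, finitely valued causes, a function that may change with the treatment and the setting. A mechanism *generates* a model if the model holds for a set of laws of the causes of positive Lebesgue measure, with coefficients free to vary. We show that a non-saturated generalized linear model with an intercept and an analytic link is generated by some mechanism if and only if its link is $p$, $\log p$ or $-\log(1-p)$ and its design is spanned by binary vectors. We also describe the generating mechanisms. For links onto the real line, such as the logit and the probit, no linear constraint at all holds on a set of positive measure, unless two outcomes are identical or complementary. Finally, we allow the four risks of a two-by-two comparison to be conditioned on arbitrary events. Six links then occur, the logit among them. At most two others can occur, and only if the four risks depend on exactly the same causes.

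## 1. The question behind the choice of a causal measure

A physician who applies a published odds ratio to a patient's baseline risk assumes that the odds ratio is the same for this patient as in the trial. An analyst who fits a logistic regression without a product term makes the same assumption across strata. Which measure deserves this trust is still disputed (Doi et al., 2022; Xiao et al., 2022).

Colnet, Josse, Varoquaux and Scornet (2023) make the stakes precise. If a covariate shifts the baseline risk without modifying the effect on some scale, then generalizing local effects on that scale may require fewer covariates than generalizing outcomes. They also study a mechanism in which this happens. In Russian roulette, playing multiplies the probability of survival by $5/6$, whatever the health of the player. The survival ratio remains homogeneous if the number of bullets changes. Its homogeneity comes from the way the causes combine, and needs no numerical coincidence.

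Is there a similar mechanism, perhaps a very complicated one, for the odds ratio, the probit difference or the ratio of cumulative hazards? Huitfeldt et al. (2019) call for causal models that would yield the homogeneity of further measures. We show that among mechanisms with independent causes, and measures that are differences on an analytic link scale, there are no further ones, provided the baseline risks and the effect can vary freely. Conditioning on events changes the answer, and this is how the odds ratio enters.

Section 2 presents the setting and the key results. Section 3 classifies the regression models that a mechanism can generate. Section 4 draws the consequences for causal measures, Section 5 treats conditioning, and Section 6 examines the assumptions. All proofs are in the Appendix.

## 2. Problem setting and key results

### 2.1 Mechanisms with independent causes

An individual is described by independent *causes* $Z=(Z_1,\dots,Z_n)$, observed or not, each taking finitely many values. We write $\pi=(\pi_1,\dots,\pi_n)$ for their laws. It ranges over a product $\Pi$ of open simplices. A *cell* $i\in\{1,\dots,k\}$ is a situation in which the outcome can be evaluated.

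**Definition 1 (Mechanism).** A mechanism is a family of nonconstant binary functions $Y_i=y_i(Z)$, one for each cell. The risk in cell $i$ is $p_i(\pi)=\mathbb P_\pi[Y_i=1]$.

Nothing relates the functions $y_i$ to each other. Any structural causal model with finitely valued variables and independent errors has this form, because each error can be replaced by the response function that it selects. Causes that depend on each other arbitrarily can be merged into one.

Typically a cell is a pair $(a,x)$, with $a$ the treatment and $x$ a setting. We then write $Y^{(a,x)}$ and $p_{ax}$. The setting can be:

- a second exposure;
- a value of baseline covariates that include all their own ancestors, since conditioning on these amounts to substituting their values;
- a population, source or target. A cause whose law is shifted is then listed twice, with one copy for each population.

Other kinds of conditioning make the causes dependent and are treated in Section 5.

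### 2.2 Links, causal measures and regression models

A *link* is a real-analytic function $g:(0,1)\to\mathbb R$ with $g'>0$. We identify links that differ by an increasing affine map. A link defines the causal measure
$$\tau_g(x)=g(p_{1x})-g(p_{0x}).$$
Up to relabelling, the links $p$, $\log p$, $-\log(1-p)$ and $\operatorname{logit}p$ give the Risk Difference (RD), Risk Ratio (RR), Survival Ratio (SR) and Odds Ratio (OR). Every binary-outcome measure tabulated by Colnet et al. is a relabelling of one of these four. With two settings, the measure is *homogeneous* when
$$g(p_{00})-g(p_{10})-g(p_{01})+g(p_{11})=0. \tag{1}$$

Equation (1) is one instance of a generalized linear model. A *design* is a proper linear subspace $L\subset\mathbb R^k$ that contains the constant vectors and separates cells: for $i\ne j$, some $v\in L$ has $v_i\neq v_j$. In regression terms, the model is not saturated, it has an intercept, and the rows of its design matrix are distinct. The model $(g,L)$ states that $g(p):=(g(p_1),\dots,g(p_k))$ belongs to $L$.

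**Definition 2 (Generation).** A mechanism generates the model $(g,L)$ if

1. *(no fine-tuning)* the set $\Pi_0=\{\pi: g(p(\pi))\in L\}$ has positive Lebesgue measure;
2. *(free coefficients)* the set $\{g(p(\pi)):\pi\in\Pi_0\}$ has nonempty interior in $L$.

The first condition rules out constraints that hold only for exceptional laws of the causes. The second says that the mechanism does not tie the regression coefficients to each other. For model (1), it says that the two baseline risks and the effect can be varied independently, at least slightly.

### 2.3 Key messages

#### 2.3.1 An illustrative example

Let $B_0,B_1,M_0,M_1,W$ be independent binary causes, with prevalences $0.2$, $0.5$, $0.2$, $0.4$ and $0.5$. Think of $B_x$ as the background cause in setting $x$, and of $M_a$ as the cause activated by treatment $a$. Table 1 reports four measures in the two settings.

**Table 1.** Each entry gives the measure at $x=0$ and at $x=1$.

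| Outcome $Y^{(a,x)}$ | RD | RR | SR | OR |
|---|---|---|---|---|
| $M_a$ if $W=1$, otherwise $B_x$ | **0.10, 0.10** | 1.50, 1.29 | 0.88, 0.85 | 1.71, 1.52 |
| $M_aB_x$ | 0.04, 0.10 | **2.00, 2.00** | 0.96, 0.89 | 2.09, 2.25 |
| $\max(M_a,B_x)$ | 0.16, 0.10 | 1.44, 1.17 | **0.75, 0.75** | 1.93, 1.56 |
| $M_a$, given $\max(M_a,B_x)=1$ | 0.21, 0.24 | 1.38, 1.71 | 0.52, 0.64 | **2.67, 2.67** |

The bold equalities hold for all prevalences. The first three rows are mechanisms. The last row is a sampling scheme, in which all cases are recorded and non-cases are recorded at a rate that depends on the setting.

#### 2.3.2 Contributions

**Contribution 1: only three links are generated by a mechanism [Section 3].** We determine every model $(g,L)$ that is generated in the sense of Definition 2, and the form of every mechanism that generates it. For causal measures, this is a converse to the first three rows of Table 1.

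**Contribution 2: the usual regression links obey no constraint [Section 4].** For a link onto $\mathbb R$, the free-coefficients condition is unnecessary. Unless two cells have identical or complementary outcomes, any given linear constraint fails for almost every law of the causes.

**Contribution 3: conditioning adds three links [Section 5].** When the four risks in (1) are arbitrary conditional probabilities, the odds ratio and two differences of odds join the list. The resulting list of six is complete if the four risks do not all depend on the same causes. Otherwise two further links remain undecided.

### 2.4 Related work

**From mechanisms to measures.** The implications in Table 1 are classical. Independent action leads to ratio measures (Bliss, 1939; Sheps, 1958; Weinberg, 1986; Cheng, 1997). The absence of interacting response types leads to additivity (Greenland and Poole, 1988). Cinelli and Pearl (2021), Huitfeldt et al. (2021) and Colnet et al. (2023) apply such mechanisms to generalization. VanderWeele and Richardson (2012) and Berzuini and Dawid (2016) give conditions for detecting mechanistic interaction. These works start from a specified mechanism or notion of interaction. Here both the mechanism and the scale are unknown.

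**The odds ratio.** The closest impossibility result we know is in Section 3.6 of Huitfeldt et al. (2021). It requires the odds ratio to agree in two populations *and in their union*, and rests on non-collapsibility. It therefore leaves open the case assumed in logistic regression, where the odds ratio agrees across strata only. Our results involve no pooling, and collapsibility does not explain them: the collapsible link $\log(1+p)$ is excluded as well. The invariance of the odds ratio under outcome-dependent sampling goes back to Cornfield (1951), and Kagan (2001) characterizes the logit within that sampling scheme. Ding and VanderWeele (2015) and Wang (2022) compare the sizes of homogeneity sets in the space of risks. We measure size in the space of laws of the causes.

**Tools.** Treating null sets as fine-tuning follows the usual argument for faithfulness (Meek, 1995). The factorization of multilinear polynomials into variable-disjoint factors is standard (Shpilka and Volkovich, 2010). The proof of Theorem 2 uses Abel's elimination method. That method, and the idea of locating the singularities of a functional equation along shared level sets, come from web geometry (Pereira and Pirio, 2015). Theorem 3 uses a standard device of algebraic geometry, counting the zeros and poles of a differential form along a line.

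## 3. Only three links are generated by a mechanism

**Theorem 1.** Let $g$ be a link and $L$ a design. The model $(g,L)$ is generated by some mechanism if and only if

1. $g$ is one of $p$, $\log p$ and $-\log(1-p)$, and
2. $L$ is spanned by vectors with entries in $\{0,1\}$.

Every generating mechanism has the following form.

- If $g(p)=p$, then $(Y_1,\dots,Y_k)\in L$ for every value of the causes.
- If $g(p)=\log p$, there are binary functions $E_1,\dots,E_R$ of the causes and vectors $v_1,\dots,v_R\in L\cap\{0,1\}^k$ such that
$$Y_i=\prod_{r:\,v_{ri}=1}E_r ,$$
and two factors of the same $Y_i$ never involve a common cause.
- If $g(p)=-\log(1-p)$, the same holds for $1-Y_i$.

The proof is in Appendix A.3. There is no bound on the number of causes or on the complexity of their interplay. The condition on $L$ is also restrictive. A linear trend over three distinct doses contains no nonconstant binary vector, so it is not generated on any scale.

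Continuous causes do not add any model.

**Proposition 1.** Let the causes take values in arbitrary measurable spaces. Consider a nonempty set of laws $(\pi_1,\dots,\pi_n)$ that is open in total variation. Suppose that on this set all risks lie in $(0,1)$, that $g(p)\in L$, and that the vectors $g(p)$ cover a nonempty open subset of $L$. Then conditions 1 and 2 of Theorem 1 hold.

The proof is in Appendix A.4. The latent-threshold derivation of logistic regression is consistent with this result, because it fixes the law of the latent error.

## 4. Consequences for causal measures

### 4.1 Homogeneity reveals the mechanism

**Corollary 1.** If a mechanism generates the homogeneity model (1), then one of the following holds.

- The measure is the RD, and no individual's outcome depends on both $a$ and $x$.
- The measure is the RR, and $Y^{(a,x)}=M_aB_x$.
- The measure is the SR, and $Y^{(a,x)}=\max(M_a,B_x)$.

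In the last two cases, $(M_0,M_1)$ and $(B_0,B_1)$ are binary functions of disjoint sets of causes.

Independence between the action of the treatment and the background causes is usually an assumption. Here it follows from the homogeneity of the ratio.

Colnet et al. ask when the effect can be disentangled from the baseline. Their definition concerns collections of distributions. A counterpart for mechanisms is that the effect and the baseline be governed by different causes.

**Corollary 2.** Suppose that a mechanism generates (1), and that there is no cause whose law affects both $\tau_g$ and a baseline risk $p_{0x}$. Then, for a binary variable $M$ independent of $(Y^{(0,0)},Y^{(0,1)})$, either

- $Y^{(1,x)}=M\,Y^{(0,x)}$ and the measure is the RR, or
- $Y^{(1,x)}=\max(M,Y^{(0,x)})$ and the measure is the SR.

Both corollaries are proved in Appendix A.5. Under these conditions, Russian roulette and its protective counterpart are the only mechanisms. This yields the rule of Sheps (1958), which is to use the RR for benefit and the SR for harm, without assuming that the effect is monotone.

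### 4.2 Links onto the real line

The logit, probit, complementary log-log and Cauchy links map $(0,1)$ onto $\mathbb R$. For these links a stronger statement holds.

**Theorem 2.** Let $g$ be a link onto $\mathbb R$. Consider a mechanism in which no two cells have identical or complementary outcomes. For every nonzero $\lambda\in\mathbb R^k$ and every $\kappa\in\mathbb R$, the set of $\pi$ such that $\sum_i\lambda_i\,g(p_i(\pi))=\kappa$ has Lebesgue measure zero.

**Corollary 3.** For any mechanism with two settings, the odds ratio is homogeneous on a set of laws of positive measure if and only if one of the following holds for all values of the causes:

1. $Y^{(1,x)}=Y^{(0,x)}$ for both $x$;
2. $Y^{(a,1)}=Y^{(a,0)}$ for both $a$;
3. $Y^{(a,1)}=1-Y^{(1-a,0)}$ for both $a$.

The same is true of the probit difference.

The proofs are in Appendix A.6. In case 1 the treatment affects nobody, and in case 2 the setting affects nobody. In case 3, changing the setting swaps both the arms and the outcome labels.

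This bears directly on generalization. Transportability of a local effect is logically weaker than transportability of both conditional outcomes (Colnet et al., 2023), and Boughdiri et al. (2025) build estimators on the weaker assumption for general measures. For the odds ratio, in the setting of Section 2.1 and outside cases 1 and 3, the two assumptions differ only on a null set of laws. For the RD, RR and SR, Table 1 shows that the weaker assumption can hold at every law while the stronger one fails at almost every law.

## 5. Conditioning adds three links

Risks are often conditional on eligibility, on a covariate with unmeasured parents, on survival, or on being sampled. We now give each of the four cells its own binary selection variable $S^{(a,x)}$, an arbitrary function of the causes, and set
$$p_{ax}(\pi)=\mathbb P_\pi\big[Y^{(a,x)}=1\mid S^{(a,x)}=1\big].$$
We assume that both outcomes are possible among the selected individuals. Definition 2 applies unchanged.

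**Theorem 3.** If four conditional risks generate (1), then $g$ is one of the six links
$$p,\qquad \log p,\qquad -\log(1-p),\qquad \log\frac{p}{1-p},\qquad \frac{p}{1-p},\qquad -\frac{1-p}{p}, \tag{2}$$
or one of the two links
$$\log\frac{p^2}{1-p},\qquad \log\frac{p}{(1-p)^2}. \tag{3}$$
The links (3) are impossible as soon as the law of some cause affects some, but not all, of the four risks. Each link in (2) occurs in an example with such a cause.

The proof is in Appendix A.7. The condition that excludes (3) holds if a cause matters only under treatment, or only in one population. **We do not know whether the links (3) can occur when this condition fails.** In all cases, the probit, complementary log-log, Cauchy and arcsine links are excluded.

The first four links in (2) appear in Table 1. For the fifth, take $Y^{(a,x)}=\max(M_a,B_x)$ and $S^{(a,x)}=1-M_aB_x$. If $m_a$ and $b_x$ are the prevalences of $M_a$ and $B_x$, then
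$$\frac{p_{ax}}{1-p_{ax}}=\frac{m_a}{1-m_a}+\frac{b_x}{1-b_x}. \tag{4}$$
Swapping the outcome labels gives the sixth.

## 6. Illustration: what happens when an assumption is dropped

In these examples, all causes are independent and binary.

**Free coefficients.** Let $Y^{(a,x)}=\mathbf 1\{Z_1=a,\,Z_2=x\}$, so that $p_{ax}=u_av_x$ with $u_0+u_1=v_0+v_1=1$. The contrast in (1) equals $(u_0-u_1)(v_0-v_1)$ for both functions $p$ and $p^2$, and it vanishes for $\log p$. Hence (1) holds for the link $\log p+p(1-p)$. There are only two parameters here, so the coefficients are not free. That condition cannot be removed from Theorem 1.

**Measures of link form.** Let $Y^{(a,0)}=WZ_1+a(1-W)Z_2$, and define $Y^{(a,1)}$ by exchanging $Z_1$ and $Z_2$. With prevalences $w,z_1,z_2$, the measure $p_{0x}(p_{1x}-p_{0x})$ equals $w(1-w)z_1z_2$ in both settings, and three of the risks vary freely. So Corollary 1 does not extend to all functions of two risks.

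**Conditioning before treatment.** Let $Z_1,Z_2,Z_3$ have odds $o_1,o_2,o_3$. In setting $0$, condition on $Z_1=Z_2$ and let the untreated and treated outcomes be $Z_1$ and $1-Z_3$. In setting $1$, exchange $Z_2$ and $Z_3$. The odds ratio is $1/(o_1o_2o_3)$ in both settings. Thus even a baseline stratum can produce a homogeneous odds ratio if it makes the causes dependent. Such strata fall under Theorem 3, not Theorem 1.

## 7. Conclusion

For a binary outcome with independent causes, only three link scales can support a homogeneous effect without fine-tuning and with free coefficients. They are the scales of the risk difference, the risk ratio and the survival ratio, and each comes from one recognizable type of mechanism. The odds ratio acquires the same status only through conditioning.

These results concern exact homogeneity. They do not prevent the odds ratio from being nearly homogeneous, as it is when a rare outcome has a homogeneous risk ratio. They also count as fine-tuning any exact tie between the laws of different causes, such as identically distributed repeated exposures. Approximate homogeneity, measures that are not of link form, and the two links (3) remain open.

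## Appendix A. Proofs

"Generic" means outside a proper algebraic subset, and irreducibility is over $\mathbb C$. An analytic function on the connected set $\Pi$ that vanishes on a set of positive measure vanishes identically. So every constraint that holds without fine-tuning holds on all of $\Pi$.

### A.1 Risks as polynomials

A *form* on a set $J$ of causes is a polynomial that is linear in each vector $\pi_j$, $j\in J$, and free of the other vectors. Its coefficients are its values at point masses. An *event form* is a nonzero form with coefficients in $\{0,1\}$. We identify it with the event whose probability it gives.

Degrees in each $\pi_j$ add under multiplication. Hence the factors of a nonzero form are forms on the blocks of a partition of $J$, and no irreducible factor is repeated. The coefficient array of a product is the outer product of the arrays of its factors. Therefore the factors of an event form can be scaled to be event forms.

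After cancelling common factors, a conditional risk can be written as
$$p=\frac{E^+}{E^++E^-},$$
where $E^+$ and $E^-$ are disjoint, coprime event forms on the nonempty set $J$ of causes whose laws affect $p$. Define the *members* of $p$ by
$$F^c=(1-c)E^+-cE^-\quad(c\in\mathbb C),\qquad F^\infty=E^++E^-.$$
Then $p-c=F^c/F^\infty$, and distinct members are coprime. A *line in cause $j$* is obtained by moving $\pi_j$ along a projective line and fixing the other laws. On a generic line in a cause of $J$, the risk $p$ is a nonconstant Möbius function.

**Lemma 1.** Let $c\notin\{0,1,\tfrac12,\infty\}$. Then $F^c$ is irreducible. If it divides a member of another conditional risk $\tilde p$, then $\tilde p=p$ or $\tilde p=1-p$.

*Proof.* Suppose that $F^c=GH$ with nonconstant factors. If all nonzero coefficients of $G$ were equal, $G$ would divide both $E^+$ and $E^-$. So $G$ has distinct nonzero coefficients $\alpha,\alpha'$, and likewise $H$ has $\beta,\beta'$. Then
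$$\{\alpha\beta,\alpha'\beta\}=\{\alpha\beta',\alpha'\beta'\}=\{1-c,-c\}.$$
Summing gives $(\alpha+\alpha')\beta=(\alpha+\alpha')\beta'=1-2c$. This forces $c=\frac12$, a contradiction.

If $F^c$ divides $\tilde F^{c'}$, then the latter has two nonzero coefficients whose ratio is not $\pm1$. Hence $c'\notin\{0,1,\frac12,\infty\}$, so $\tilde F^{c'}$ is irreducible and proportional to $F^c$. Comparing coefficients gives $\{\tilde E^+,\tilde E^-\}=\{E^+,E^-\}$. ∎

For unconditional risks we use affine coordinates on the simplices. A risk is then a polynomial of degree at most one in the coordinates of each cause. As above, its factors involve disjoint sets of causes and can be scaled to be probabilities of events.

**Lemma 2.** Consider finitely many unconditional risks, no two of them equal or complementary.

(a) Their differentials are pairwise independent at generic points.

(b) There are an index $i$ and $c\in\{0,1\}$ such that $p_i-c$ is irreducible and no other $p_j$ is constant on its complex zero set.

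*Proof.* If $p_j$ is an affine function of $p_i$, evaluation at point masses shows that they are equal or complementary.

(a) If $dp_i\wedge dp_j\equiv0$, then locally $p_j=\varphi(p_i)$. Along a coordinate on which $p_i$ depends, both risks are affine. So $\varphi$ is affine, which is excluded.

(b) Choose $p=p_i$ involving the largest number of causes. Suppose that $p$ and $p-1$ are both reducible. This gives two bipartitions of the causes of $p$, each into nonempty parts. Some pair of causes is separated by both. Choose coordinates $s,t$ of these two causes with $\partial_sp\not\equiv0$ and $\partial_tp\not\equiv0$. The two factorizations give
$$p\,\partial_s\partial_tp=\partial_sp\,\partial_tp=(p-1)\,\partial_s\partial_tp.$$
Hence $\partial_s\partial_tp=0$, and then $\partial_sp\,\partial_tp=0$, a contradiction.

So $p_i-c$ is irreducible for some $c\in\{0,1\}$. If $p_j=c'$ on its zero set, then $p_i-c$ divides $p_j-c'$. By the choice of $i$, the quotient is constant. Then $p_j$ is an affine function of $p_i$, which is excluded. ∎

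### A.2 The link is logarithmic or rational

Consider $k\ge3$ conditional risks satisfying
$$\sum_{i=1}^k\lambda_i\,g(p_i)=0,\qquad \lambda_i\ne0,\qquad \sum_i\lambda_i=0.$$
Call this relation *free* if any $k-1$ of the differentials $dp_i$ are independent at generic points. Then
$$\sum_i\lambda_i\,g'(p_i)\,dp_i=0 \tag{5}$$
is, up to a factor, the only linear relation among them. We will repeatedly use the following consequence.

**(U)** *If $h$ is a nonzero rational function and $\sum_i\kappa_ih(p_i)\,dp_i=0$ for constants $\kappa_i$ not all zero, then $g'$ is proportional to $h$.*

Indeed, $\kappa_ih(p_i)/(\lambda_ig'(p_i))$ is nonzero and does not depend on $i$. It is a function of $p_1$ and also a function of $p_2$, so it is constant.

**Lemma 3.** In a free relation, $g'$ is rational, and the poles of the form $dg$ on $\mathbb C\cup\{\infty\}$ lie in $\{0,1,\infty\}$. Moreover, either $g$ is rational, or
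$$g'(p)=\frac{r_0}{p}+\frac{r_1}{p-1}. \tag{6}$$

*Proof.* **Step 1: $g'$ is a product of powers.** By (5) and Cramer's rule, each ratio $R_i=g'(p_i)/g'(p_1)$ is a rational function of $\pi$. With $w=g''/g'$, we have
$$w(p_2)\,dp_2-w(p_1)\,dp_1=dR_2/R_2 .$$
Since $dp_1$ and $dp_2$ are independent, $w(p_1)$ is rational in $\pi$. Restricting to a line on which $p_1$ is a Möbius function shows that $w$ is rational.

Next, $dR_2\wedge dp_1\wedge dp_2=0$, so $R_2$ is algebraic over $\mathbb C(p_1,p_2)$. Fixing a generic value of $p_1$ shows that $g'$ is algebraic over $\mathbb C(p)$, say of degree $d$. Its norm has logarithmic derivative $d\cdot w$, so $(g')^d$ is rational. Therefore $g'$ is a constant times a finite product $\prod_c(p-c)^{\eta_c}$ with rational exponents. Setting $\eta_\infty=-\sum_{c\in\mathbb C}\eta_c$, we obtain
$$g'(p_i)=\text{const}\cdot\prod_{c\in\mathbb C\cup\{\infty\}}(F_i^c)^{\eta_c}.$$

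**Step 2: the exponents are integers.** Let $\Sigma=\{c:\eta_c\notin\mathbb Z\}$, and suppose that it is nonempty. The exponents sum to zero, so $|\Sigma|\ge2$. Since every $R_i$ is rational, the squarefree polynomial $\prod_{c\in\Sigma}F_i^c$ is the same for all $i$, up to a constant.

Suppose that $|\Sigma|\ge3$. On a generic line in a cause of $p_1$, we have $p_2=\phi(p_1)$ for a Möbius map $\phi$ that permutes $\Sigma$. There are finitely many such maps. Hence $p_2=\phi(p_1)$ identically for one of them, contradicting freeness.

Suppose that $\Sigma=\{c,c'\}$. The ratios $F_i^c/F_i^{c'}$ are, up to constants, products of the same irreducible factors with exponents $\pm1$. Each of their causes occurs in exactly two factors, with opposite exponents. Group the factors into connected components, joining two factors when they share a cause. This gives
$$F_i^c/F_i^{c'}=\text{const}\cdot\prod_r\xi_r^{\pm1},$$
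where the $\xi_r$ are nonconstant rational functions of disjoint sets of causes, and only the signs and the constant depend on $i$. The forms $d\log\xi_r$ are independent. So the linear dependence among the forms $d\log(F_i^c/F_i^{c'})$ has constant coefficients. These forms equal $h(p_i)\,dp_i$ for a single rational function $h$. By (U), $g'$ is rational, contradicting $\Sigma\ne\emptyset$.

Thus $\Sigma$ is empty and $g'$ is rational.

**Step 3: the poles.** Let $c$ be a pole of $dg$, and let $P$ be an irreducible factor of $F_i^c$. The form $g'(p_i)\,dp_i$ has a pole along $P=0$, which must cancel in (5). Hence
$$P\text{ divides }F_j^{c'}\text{ for some }j\ne i\text{ and some pole }c'. \tag{7}$$
Lemma 1 and freeness give $c\in\{0,1,\frac12,\infty\}$. Since $g$ is analytic at $\frac12$, that value is excluded.

**Step 4: the dichotomy.** Let $r_c$ be the residue of $dg$ at $c$, so that $r_0+r_1+r_\infty=0$. Let $h$ be the right-hand side of (6). Then $g'-h$ is the derivative of a rational function, and
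$$h(p_i)\,dp_i=\sum_c r_c\,d\log F_i^c.$$
Taking the residue of (5) along an irreducible $P$ gives
$$\sum_{(i,c):\,P\mid F_i^c}\lambda_ir_c=0. \tag{8}$$
Hence $\sum_i\lambda_ih(p_i)\,dp_i=0$. If $h=0$, then $g$ is rational. Otherwise (U) shows that $g'$ is proportional to $h$, and comparing residues gives $g'=h$. ∎

### A.3 Proof of Theorem 1

**The link.** Suppose that a mechanism generates $(g,L)$. By Sard's theorem, the map $\pi\mapsto g(p(\pi))$ has generic rank $\dim L$. Choose a nonzero $\lambda\in L^\perp$ with minimal support. Its entries sum to zero and $L$ separates cells, so the support has at least three elements. By minimality, the projection of $L$ onto these coordinates is the hyperplane orthogonal to $\lambda$. We thus obtain a free relation, and we keep only the cells that it involves.

The points $0$ and $1$ are not both poles of $dg$. Otherwise, exactly one term of (5) would have a pole along the hypersurface given by Lemma 2(b). Swapping the outcome labels if necessary, which replaces $g(p)$ by $-g(1-p)$, we may assume that $1$ is not a pole. By Lemma 3, either $g=\log p$ or $g$ is a Laurent polynomial.

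Suppose that $g$ is a Laurent polynomial with a pole of order $m\ge1$ at $0$. Let $P$ be an irreducible factor of one of the risks, and let $K=\{i:P\mid p_i\}$. For $i\in K$, write $p_i=Pq_i$, where $q_i$ does not involve the causes of $P$. Multiply the relation by $P^m$ and restrict it to $P=0$. This gives
$$\sum_{i\in K}\lambda_iq_i^{-m}=0$$
on $P=0$. The left-hand side does not involve the variables of $P$, so it vanishes identically. Hence $\sum_{i\in K}\lambda_ip_i^{-m}=0$, and freeness forces $K$ to contain every cell of the relation. All the risks then have the same irreducible factors and are proportional, a contradiction.

Suppose that $g$ is a polynomial. Evaluating the relation at the point mass at $z$ gives
$$\big(g(1)-g(0)\big)\sum_i\lambda_iy_i(z)=0.$$
Hence $\sum_i\lambda_ip_i=0$, and (U) shows that $g'$ is constant. This proves condition 1.

**The design and the mechanism.** We return to all $k$ cells.

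If $g(p)=p$, then $p(\pi)\in L$ on $\Pi$, and by continuity at point masses. So every response vector $(y_1(z),\dots,y_k(z))$ lies in $L$. These binary vectors span $L$, because their averages cover an open subset of $L$.

If $g(p)=\log p$, let $P_1,\dots,P_R$ be the distinct irreducible factors of the risks. Scale them so that $P_r=\mathbb P[E_r=1]$ for a binary function $E_r$. Then $p_i=\prod_rP_r^{v_{ri}}$ with $v_{ri}\in\{0,1\}$, and
$$g(p)=\sum_rv_r\log P_r .$$
The functions $\log P_r$ are linearly independent, as one sees by differentiating and taking residues. So each $v_r$ lies in $L$. They span $L$ because the coefficients are free. Evaluating at point masses gives the stated product formula.

The third link follows by swapping the outcome labels.

**Converse.** Suppose that $L$ is spanned by $\mathcal V=L\cap\{0,1\}^k$, which contains both constant binary vectors. For the identity link, use a single cause $Z$ with values in $\mathcal V$, and set $(Y_1,\dots,Y_k)=Z$. For the log link, use one binary cause $E_v$ for each nonzero $v\in\mathcal V$, and set $Y_i=\prod_{v:v_i=1}E_v$. In both cases $g(p)$ ranges over an open subset of $L$. Swapping labels gives the third link. ∎

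### A.4 Proof of Proposition 1

Call a *grid* a product of finite sets of values of the causes on which every $Y_i$ is nonconstant. Let $\pi$ belong to the given open set, and let $\pi'$ have full support on a grid. Along the laws $(1-t)\pi_j+t\pi'_j$, $t\in[0,1]$, the risks are polynomials in $t$ with values in $(0,1)$. The constraint $g(p)\in L$ holds for small $t$, and so at $t=1$. The model therefore holds on every grid.

Let $\mathcal W_G$ be the Zariski closure of the risk vectors obtained on a grid $G$. It is irreducible and increases with $G$. Choose $G$ so that its dimension is maximal. Then $\mathcal W_{G'}=\mathcal W_G$ for every larger grid $G'$.

For any laws of the causes, draw $N$ independent copies of each cause and form the product of the empirical laws. The resulting risks are unbiased and have variance $O(1/N)$. So the closed set $\mathcal W_G$ contains every risk vector, and $\dim\mathcal W_G\ge\dim L$. The risk map on $G$ thus has generic rank $\dim L$. Hence the mechanism restricted to $G$ generates $(g,L)$, and Theorem 1 applies. ∎

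### A.5 Proofs of Corollaries 1 and 2

The design of (1) consists of the vectors $(\theta_a+\beta_x)_{a,x}$. If both $\theta$ and $\beta$ are nonconstant, such a vector takes at least three values. So a binary vector in this design depends only on $a$ or only on $x$. This proves Corollary 1 for the RD.

For the RR, apply the product formula of Theorem 1. Collect in $M_a$ the factors whose vector $v_r$ depends on $a$, and in $B_x$ all the others. Each factor of the first kind shares a cell with each factor of the second kind, so they involve disjoint causes. The SR follows by swapping labels.

For Corollary 2, first consider the RD. The mean of a function of $Z$ depends on $\pi_j$ exactly when the function depends on $Z_j$. So $Y^{(1,x)}-Y^{(0,x)}$ and $Y^{(0,x)}$ involve disjoint causes. The latter takes both values $0$ and $1$, and their sum is binary. The difference is therefore zero, which contradicts free coefficients.

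For the RR, the fraction $\mathbb P[M_1=1]/\mathbb P[M_0=1]$ is in lowest terms. Any cause of $M_0$ would affect both this fraction and the baseline risks. Hence $M_0=1$, and we take $M=M_1$. The SR again follows by swapping labels. ∎

### A.6 Proofs of Theorem 2 and Corollary 3

Suppose that the constraint holds on a set of positive measure, and hence on $\Pi$. Discard the cells with $\lambda_i=0$. Number the others so that Lemma 2(b) holds for $p_1-c$.

**Step 1: $g$ solves a linear differential equation.** Differentiate the constraint along a coordinate $t$ on which $p_1$ depends. We obtain a relation of the form
$$\sum_i\sum_m R_{im}\,g^{(m)}(p_i)=0,$$
with finitely many rational coefficients $R_{im}$, and with some $R_{1m}\neq0$.

Suppose that an index $j\ne1$ occurs. By Lemma 2(a), there is a rational vector field $X$ with $Xp_j=0$ and $Xp_1\ne0$. Divide the relation by a nonzero $R_{jm}$ and apply $X$. The number of terms with index $j$ decreases, and no absent index appears. The terms with index $1$ do not all vanish, since their leading coefficient is multiplied by $Xp_1$.

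Eliminating the indices $j\ne1$ one after another leaves a nontrivial relation involving $p_1$ alone. On a generic line parallel to the $t$-axis, this is a linear differential equation for $g$ with rational coefficients. Consequently $g$ continues analytically along every path in $\mathbb C$ that avoids a finite set $\Sigma$.

**Step 2: a singularity that cannot cancel.** Take a generic real line parallel to the $t$-axis, meeting $\Pi$ at $t=t_1$. Let $t_0$ be its point where $p_1=c$. As the line varies, these points are Zariski dense in $\{p_1=c\}$. By Lemma 2(b), we may therefore assume that $p_j(t_0)\notin\Sigma$ for all $j\ne1$.

Continue the constraint from $t_1$ towards $t_0$ along the real segment. Make small complex detours around the finitely many points where a nonconstant $p_j$, $j\ne1$, takes a value in $\Sigma$. On the segment, $p_1$ stays in $(0,1)$ until $t_0$, so the first term remains the original function $\lambda_1g(p_1)$. It is unbounded as $t\to t_0$, because $g$ is onto $\mathbb R$. All other terms are holomorphic at $t_0$. This contradiction proves Theorem 2.

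For Corollary 3, the logit and the probit satisfy $g(1-p)=-g(p)$. Group the four cells into classes of identical or complementary outcomes, and express (1) using one risk from each class. By Theorem 2, the total coefficient of every class is zero. The four terms therefore cancel in pairs. The three possible pairings are the three stated cases, and each of them implies (1). ∎

### A.7 Proof of Theorem 3

Number the cells from $1$ to $4$, and write (1) as $\sum_i\varepsilon_ig(p_i)=0$ with $\varepsilon=(1,-1,-1,1)$. This relation is free, so Lemma 3 applies.

**Step 1: counting along a line.** Call $c$ *singular* if $dg$ has a zero or a pole at $c$, and set $e(c)=1+\operatorname{ord}_c dg$. Thus $e(c)=-m$ at a pole of $g$ of order $m$, $e(c)=0$ at a logarithmic pole, and $e(c)\ge2$ at a critical point. A nonzero rational one-form on the projective line has degree $-2$, so
$$\sum_{c\text{ singular}}\big(e(c)-1\big)=-2. \tag{9}$$

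Fix a cause $j$ that affects $\ell\ge1$ of the four risks. Consider a generic line $\pi_j=\alpha+t\beta$, with $t\in\mathbb C\cup\{\infty\}$. The distinct irreducible factors of the singular members that involve $j$ vanish at distinct points of this line, each to first order. The other factors do not vanish on it.

Let $T_t$ be the set of indices $i$ for which $p_i(t)$ is singular. Put $e_i(t)=e(p_i(t))$ for $i\in T_t$, and $e_i(t)=0$ otherwise. For $T_t\ne\emptyset$, define
$$\gamma_t=|T_t|-1-\min_{1\le i\le4}e_i(t).$$
We claim that
$$\sum_{t:\,T_t\ne\emptyset}\gamma_t\le2\ell-2. \tag{10}$$

Let $\omega_i=\varepsilon_ig'(p_i)\,dp_i$ and $\Omega=\omega_1\wedge\omega_2\wedge\omega_3$. This form is nonzero. Since $\sum_i\omega_i=0$, it equals, up to sign, the product of any three of the $\omega_i$. Regard it as a form in $t$ and in the parameters of the line, namely $\alpha$, $\beta$ and the other laws. The risks vary with $t$ and have rank three. So there are two constant directions in the parameters whose insertion into $\Omega$ leaves a nonzero rational one-form $\omega$ on the generic line.

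If $T_t=\emptyset$, then $\omega$ is holomorphic at $t$. Otherwise, let $z$ be a local equation of the irreducible factor that vanishes there. Each $\omega_i$ has the form
$$z^{e_i(t)}\Big(a_i\frac{dz}{z}+\rho_i\Big),$$
with $a_i$ a holomorphic function and $\rho_i$ a holomorphic one-form. A wedge product contains $dz/z$ at most once. Omitting the index with the smallest $e_i(t)$, we get
$$\operatorname{ord}_t\omega\ \ge\ \sum_ie_i(t)-\min_ie_i(t)-1\ =\ \sum_{i\in T_t}\big(e_i(t)-1\big)+\gamma_t .$$
Each of the $\ell$ varying risks takes every singular value exactly once. Summing over $t$ and using (9) gives $-2\ge-2\ell+\sum_t\gamma_t$, which is (10).

A term $\gamma_t$ can be negative only if all four risks are at critical points at $t$. By Lemma 1, and because $g'(\frac12)>0$, these critical points must then lie in $\{0,1,\infty\}$.

**Step 2: rational links with several poles are impossible.** Let $g$ be rational of degree $\delta$, with $\nu\ge2$ distinct poles. Suppose that $r\ge1$ risks are at poles at $t$, with orders $m_1,\dots,m_r$. Since $r\le\ell$,
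$$\gamma_t\ge r-1+\max_s m_s\ge\sum_{s=1}^r\Big(1+\frac{m_s-1}{\ell}\Big).$$
These points together contribute at least $\ell\nu+\delta-\nu$ to (10).

If $\nu=3$, no term is negative and (10) fails. If $\nu=2$, at most one term is negative. It occurs where all four risks equal the remaining element $c$ of $\{0,1,\infty\}$, and it equals $3-e(c)\ge3-\delta$. The total is then at least
$$2\ell+\delta-2+\min(0,3-\delta)\ge2\ell,$$
and (10) fails again.

**Step 3: rational links with one pole.** Let $c$ be the pole. Then $g=Q(u)$ for a polynomial $Q$, where $u$ is $p$, $p/(1-p)$ or $(1-p)/p$ according as $c$ is $\infty$, $1$ or $0$. Write $u_i=N_i/D_i$ with coprime event forms, so that $D_i$ is proportional to $F_i^c$. Suppose that $\delta=\deg Q\ge2$.

By (7), every irreducible factor of a $D_i$ divides at least two of the four denominators. Suppose that it divides exactly two, $D_i$ and $D_{i'}$. On a generic line in one of its causes, $u_i$ and $u_{i'}$ are Möbius functions with the same pole. So $u_{i'}=\sigma u_i+\zeta$, with $\sigma$ and $\zeta$ constant on the line. The other two terms of the relation are finite at this pole, so the polynomial
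$$\varepsilon_iQ(u)+\varepsilon_{i'}Q(\sigma u+\zeta)$$
is constant. Its coefficients of degrees $\delta$ and $\delta-1$ leave finitely many possibilities for $(\sigma,\zeta)$. Hence $u_{i'}=\sigma u_i+\zeta$ identically for one of them, contradicting freeness.

Every factor therefore divides at least three denominators. Any two distinct factors divide a common denominator, so they have no cause in common. It follows that $D=\operatorname{lcm}(D_1,\dots,D_4)$ and the polynomials $\tilde N_i=N_iD/D_i$ are event forms on the same set of causes. They satisfy the polynomial identity
$$\sum_i\varepsilon_iD^\delta Q(\tilde N_i/D)=0.$$
Evaluate it at the point mass at $z$.

- If $c=\infty$, each event $\tilde N_i$ is contained in $D$. For $z\in D$, the identity gives $(Q(1)-Q(0))\sum_i\varepsilon_i\tilde N_i(z)=0$, and $Q(1)>Q(0)$.
- If $c\in\{0,1\}$, each event $\tilde N_i$ is disjoint from $D$. For $z\notin D$, the identity gives $\sum_i\varepsilon_i\tilde N_i(z)^\delta=0$.

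In both cases $\sum_i\varepsilon_i\tilde N_i(z)=0$ for all $z$. Hence $\sum_i\varepsilon_iu_i=0$, and (U) shows that $Q$ is affine, a contradiction. So $\delta=1$, and $g$ is one of the three rational links in (2).

**Step 4: logarithmic links.** Suppose that (6) holds. If exactly two of $r_0,r_1,r_\infty$ are nonzero, then $g$ is $\log p$, $-\log(1-p)$ or the logit.

Suppose that all three are nonzero. Then no $\gamma_t$ is negative. By (7), at a point where $r\ge1$ risks are at poles we have $r\ge2$, and so $\gamma_t\ge r-1\ge r/2$. The numbers $r$ sum to $3\ell$. Inequality (10) gives
$$3\ell/2\le2\ell-2.$$
Hence $\ell=4$, and $r=2$ at every such point. This holds for every cause that affects a risk. So the four risks depend on the same causes, and each irreducible factor of a member $F_i^c$, $c\in\{0,1,\infty\}$, occurs in exactly two such members, $F_i^c$ and $F_{i'}^{c'}$ with $i'\neq i$. By (8),
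$$\varepsilon_ir_c+\varepsilon_{i'}r_{c'}=0.$$

If $|r_0|$, $|r_1|$ and $|r_\infty|$ were distinct, we would always have $c=c'$ and $\varepsilon_i=-\varepsilon_{i'}$. Then $\sum_i\varepsilon_i\,d\log p_i=0$, and (U) would give $r_1=0$, a contradiction. So two residues have the same modulus. They are equal, since otherwise the third would vanish. As $g$ is increasing, $r_0>0>r_1$. Thus $(r_0,r_1,r_\infty)$ is a positive multiple of $(2,-1,-1)$ or $(1,-2,1)$. These are the links (3).

**Step 5: existence.** Let $w$ be the prevalence of $W$. The four rows of Table 1 give, respectively,
$$p_{ax}=wm_a+(1-w)b_x,\qquad p_{ax}=m_ab_x,$$
$$1-p_{ax}=(1-m_a)(1-b_x),\qquad \frac{p_{ax}}{1-p_{ax}}=\frac{m_a}{(1-m_a)\,b_x}.$$
Equation (4) and its version with swapped labels give the last two links. In each case $g(p_{ax})$ is the sum of a nonconstant function of $m_a$ and a nonconstant function of $b_x$. So (1) holds for all laws, with free coefficients, and the cause $M_0$ affects exactly two of the four risks. ∎
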